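# A Short Proof of Fast Approximate Wavelet Tracking on Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group-Count Sketch (GCS) of Cormode, Garofalakis and Sacharidis tracks a near-optimal $B$-term Haar representation of a data stream with fast updates and queries, provided that the best such representation holds a given fraction of the energy. Its core is an estimator for the energy of one group in a fixed partition of the coordinates. We give a short, self-contained proof of these guarantees, in the usual model where the stream is independent of the hash functions. We replace the nested hash tables of the GCS by two flat arrays and estimate a group's energy by a shifted inner product. The whole error is then a single sum over accidental collisions, which one second-moment inequality bounds. The time bounds are unchanged, and the space for group estimation falls from $O(\varepsilon^{-3}\log\frac1\delta)$ to $O(\varepsilon^{-2}\log\frac1\delta)$ counters. The same inequality also gives the original bounds for the unmodified GCS.

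## 1 Introduction

A few large wavelet coefficients often describe a massive data set well. When the data arrive as a stream of insertions and deletions, these coefficients must be recovered from a small synopsis that is cheap both to update and to query. The method of Gilbert et al. [6] uses little space, but its queries examine every coefficient. The Group-Count Sketch, described in [4] and in the patent [3], removes this exhaustive search.

The main result of [3] is its wavelet-tracking theorem (Theorem 4 there). It is derived, through a tree search (Theorem 3), from the key estimate for group energies (Theorem 2). We prove all three, under the same numbers, without using any result of [3,4].

**Our Contributions.** The simplification is in the key estimate. The GCS hashes groups to buckets, and then hashes items to sub-buckets. It therefore makes two kinds of error. The proof in [3] computes a conditional mean and variance, bounds the second and fourth moments of a bucket's norm, and then removes a bias. The shortest earlier argument that we know combines the first-moment analysis of Count-Min [5] for the buckets with the variance analysis of [1,12] for the sub-buckets. A second-moment bound alone cannot suffice for the GCS, as an example in Section 3 shows.

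Our sketch makes only one kind of error. Every wanted term appears in the estimate with certainty, and every unwanted term appears with probability $1/m$, where $m$ is the array length. This fact bounds the mean squared error directly. We do not compute the estimator's mean, treat a bias separately, or consider the energy of a bucket. The same sketch also returns signed coefficient values, which are needed to write down a representation.

**Prior Work.** The ingredients have well-known sources.

- Random signs and their fourth moment come from Alon, Matias and Szegedy [1]. Our estimator for a single coordinate is the Count Sketch [2].
- Adding hash values modulo the array length is the device behind Pagh's compressed matrix multiplication [10]. Comparing a hashed sketch term by term with an unhashed one is familiar from the analysis of Tensor Sketch [11].
- The closest construction is that of Heddes et al. [7], who cross-correlate Count Sketches to estimate multi-way joins. A group energy can be written as a three-relation join, so the $\varepsilon^{-2}$ space bound can also be extracted from their general analysis. Our estimator is that special case with the random signs on groups removed.
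- Searching a tree by energy goes back at least to Kushilevitz and Mansour [8], who also estimate energies by correlations. Streaming versions appear in [3,4,5,9]. Sketching in the wavelet domain, and the passage from groups to heavy items to wavelets, follow [3,4].

What we add is the use of a shifted correlation in place of the GCS, together with its one-step analysis. For finding heavy items alone, more elaborate methods have a better dependence on the threshold [9,10], and we claim no record for that task. The partition sketch of [9] estimates group norms only up to constant factors, so its guarantee does not give Theorem 2.

## 2 Preliminaries

### 2.1 Stream Processing Model and Stream Sketches

Let $[n]=\{0,\dots,n-1\}$. A vector $w\in\mathbb R^n$ starts at zero, and an update $(i,u)$ adds $u$, of either sign, to $w_i$. The *energy* of $S\subseteq[n]$ and the total energy are
$$e(S)=\sum_{i\in S}w_i^2,\qquad W=\|w\|_2^2 .$$
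The stream and the moment of the query are fixed independently of the algorithm's random choices. We assume $W>0$, since otherwise every counter and estimate below is zero. Throughout, $\varepsilon,\phi,\eta\in(0,1]$ and $\delta\in(0,\frac12]$, and logarithms are binary unless a base is shown.

A hash function is *$k$-wise independent* if its values at any $k$ or fewer distinct points are independent and uniform. We need only $k\le4$ and ranges whose size is a power of two. Random polynomials of degree less than $k$ over a binary field, with truncated output, provide such functions. As in [3], space is counted in words, and an arithmetic operation or hash evaluation takes constant time.

Let $\xi:[n]\to\{\pm1\}$ be four-wise independent, and put $x_i=\xi(i)w_i$. The following lemma is the only moment calculation that our sketch requires.

**Lemma 1.** *Let $P\subseteq[n]^2$ and $Q\subseteq[n]$ be random sets, independent of $\xi$, each of which contains any given element with probability at most $p$. Then*
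$$\mathbb E\Big(\sum_{(i,j)\in P}x_ix_j\Big)^2\le 3pW^2,\qquad \mathbb E\Big(\sum_{i\in Q}x_i\Big)^2\le pW .$$

*Proof.* The first expectation equals
$$\sum_{i,j,k,l}\Pr\big[(i,j)\in P\text{ and }(k,l)\in P\big]\;\mathbb E[x_ix_jx_kx_l].$$
The last factor is zero unless the four indices split into two equal pairs, in which case it is a product of two squares $w_u^2w_v^2\ge0$. We may therefore replace every probability by $p$. There are three ways to split four positions into pairs, and each contributes at most $p\sum_{u,v}w_u^2w_v^2=pW^2$. Likewise, the second expectation equals $\sum_i\Pr[i\in Q]\,w_i^2\le pW$. ∎

The set $P$ may contain diagonal pairs $(i,i)$, and its membership events may depend on one another arbitrarily.

We also use the standard *median rule*. Let $t$ be odd, and suppose that each of $t$ independent estimates misses a given interval with probability at most $1/16$. Their median misses it only if more than half of them do. By a union bound over subsets, this has probability at most $2^t16^{-t/2}=2^{-t}$.

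### 2.2 Discrete Wavelet Transform Basics

Let $N\ge2$ be a power of two. The Haar basis of $\mathbb R^N$ consists of the constant unit vector and one vector for each dyadic interval $I$ of length at least two. That vector equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere.

For arrays indexed by $[N]^d$, the *standard* basis consists of all $d$-fold tensor products of these vectors. The *non-standard* basis has the constant unit vector and $2^d-1$ vectors for each dyadic cube of side at least two. These are the tensor products in which each factor is the Haar vector or the normalized indicator of the corresponding side, with at least one Haar factor.

We use two properties of these bases.

1. They are orthonormal. Energies and squared errors are thus the same for a data array $a$ and for its coefficient vector $w$, which we index by $[N^d]$.
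2. Each point lies in the support of $U$ basis vectors, where $U=(1+\log N)^d$ in the standard case and $U=1+(2^d-1)\log N$ in the non-standard case. An update to $a$ thus becomes $U$ updates to $w$, which can be listed in $O(U)$ time.

In [3] these same counts are written $O(\log^dN)$ and $O(2^d\log N)$. The first abbreviation is valid for fixed $d$, and more generally for $d=O(\log N)$.

## 3 Problem Formulation and Overview of Approach

A *$B$-term representation* is a coefficient vector $R$ with at most $B$ nonzero entries. Put
$$\mathrm{OPT}=\max_{|T|\le B}e(T).$$
The smallest possible error $\|w-R\|_2^2$ is $W-\mathrm{OPT}$. Given the promise $\mathrm{OPT}\ge\eta W$, we want a representation that captures energy at least $(1-\varepsilon)\eta W$. A large coefficient makes every interval containing it energetic. We can therefore find it by descending a tree of intervals, once we can estimate their energies.

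**The GCS Approach.** To estimate $e(G)$ within $\varepsilon W$, the GCS hashes the groups to $b=\Theta(1/\varepsilon)$ buckets. It then sums the squares of the $c=\Theta(1/\varepsilon^2)$ counters in the bucket of $G$.

Suppose that $w$ has just one nonzero entry, lying outside $G$. The estimate is then $W$ with probability $1/b$, and zero otherwise. Its variance has order $\varepsilon W^2$, whereas Chebyshev's inequality needs order $\varepsilon^2W^2$. Collisions between groups thus require their own argument. (The example also shows that the variance bound $4W^2/c$ in [3] is valid only after conditioning on the bucket hash. The theorem there is unaffected; see the end of Section 4.1.)

**Our Approach.** We give each group a random *cyclic shift* of one shared array. An array of length $m$ has $m$ shifts, so collisions between groups become as rare as collisions between items, at no cost in space. A second, unshifted array serves as a reference. When we undo the shift of $G$, each item of $G$ lines up with its own copy in the reference. Any other alignment is an accident of probability $1/m$.

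## 4 The Synopsis and Algorithms

### 4.1 The Synopsis

Fix a partition of $[n]$ into groups. Let $g(i)$, computable in constant time, be the group containing $i$. One *row* of the synopsis has two arrays $X,Y$, initially zero and indexed by the integers modulo $m$. It uses three mutually independent hash functions:

- a pairwise independent $f$ from items to $\mathbb Z_m$;
- a pairwise independent $h$ from groups to $\mathbb Z_m$;
- a four-wise independent $\xi$ from items to $\{\pm1\}$.

The synopsis has $t$ independent rows and supports three operations.

**UPDATE$(i,u)$.** In each row, add $u\,\xi(i)$ to $X[f(i)]$ and to $Y[f(i)+h(g(i))]$.

**ESTIMATE$(G)$.** Return the median over the rows of
$$Z_G=\sum_{z\in\mathbb Z_m}X[z]\,Y[z+h(G)].$$

**VALUE$(i)$.** Return the median over the rows of $\xi(i)X[f(i)]$.

**Theorem 2.** *With $O(\varepsilon^{-2}\log\frac1\delta)$ counters, update time $O(\log\frac1\delta)$ and query time $O(\varepsilon^{-2}\log\frac1\delta)$, the synopsis has the following guarantee. For any fixed group $G$ and item $i$, each of the inequalities*
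$$|\mathrm{ESTIMATE}(G)-e(G)|\le\varepsilon W,\qquad |\mathrm{VALUE}(i)-w_i|\le\varepsilon\sqrt W$$
*holds with probability at least $1-\delta$.*

*Proof.* Let $m$ be the least power of two with $m\ge48/\varepsilon^2$, and let $t$ be the least odd integer with $t\ge\log\frac1\delta$. The costs are immediate.

In one row, $Z_G$ is the sum of $x_ix_j$ over the ordered pairs $(i,j)$ satisfying
$$f(i)+h(G)=f(j)+h(g(j)).\tag{1}$$
The pairs with $i=j\in G$ always satisfy (1), and they contribute exactly $e(G)$. Every other pair satisfies (1) with probability $1/m$. Indeed, if $i\ne j$, then $f(i)-f(j)$ is uniform and independent of $h$; if $i=j\notin G$, then $h(G)-h(g(j))$ is uniform. Condition (1) does not involve $\xi$, so Lemma 1 gives
$$\mathbb E\big(Z_G-e(G)\big)^2\le \frac{3W^2}{m}\le\frac{(\varepsilon W)^2}{16}.$$

Similarly, $\xi(i)X[f(i)]-w_i$ is, up to sign, the sum of $x_j$ over those $j\neq i$ with $f(j)=f(i)$. By Lemma 1 its mean square is at most $W/m\le\varepsilon^2W/16$.

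In both cases, Markov's inequality shows that a row exceeds the permitted error with probability at most $1/16$. The median rule completes the proof. ∎

**The Unmodified GCS.** This paragraph is not needed for the sequel. It shows that Lemma 1 also covers the original data structure. There $h$ has range $[b]$, $f$ has range $[c]$, and an update adds $u\,\xi(i)$ to the counter $s[h(g(i))][f(i)]$. A row's estimate is
$$\sum_z s[h(G)][z]^2=e(G)+\sum_{\substack{i\notin G\\ h(g(i))=h(G)}}w_i^2+\sum_{(i,j)\in P}x_ix_j ,$$
where $P$ consists of the pairs $i\ne j$ that share a counter in bucket $h(G)$. The middle term is nonnegative and has mean at most $W/b$. Lemma 1 applies to the last term with $p=1/c$. The mean absolute error is therefore at most $(1/b+\sqrt{3/c})\,W$, which is at most $\varepsilon W/16$ once $b\ge32/\varepsilon$ and $c\ge3072/\varepsilon^2$. The value estimate $\xi(i)\,s[h(g(i))][f(i)]$ is handled as before, with $p=1/c$.

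By Markov's inequality and the median rule, the GCS satisfies Theorem 2 with $O(\varepsilon^{-3}\log\frac1\delta)$ counters. Using it in the next two proofs gives the bounds stated in [3].

### 4.2 Hierarchical Search Structure for Large Coefficients

**Theorem 3.** *Let $\varepsilon\le\phi$, let $2\le r\le n$ be an integer, and put $\lambda=\log\frac{r\log_rn}{\phi\delta}$. There is a synopsis with*
$$\text{space }O\Big(\frac{\log_rn}{\varepsilon^2}\,\lambda\Big),\qquad \text{update time }O(\lambda\log_rn),\qquad \text{query time }O\Big(\frac{r\log_rn}{\phi\,\varepsilon^2}\,\lambda\Big)$$
*that, with probability at least $1-\delta$, returns both of the following:*

*(a) a set $S$ of at most $\lceil2/\phi\rceil$ items that contains every $i$ with $w_i^2>\phi W$, together with values $\hat w_i$ for $i\in S$ satisfying*
$$|\hat w_i-w_i|\le\tfrac\varepsilon4\sqrt W\quad\text{and}\quad|\hat w_i^2-w_i^2|\le\varepsilon W;$$

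*(b) a subset of $S$ that contains every item of energy above $(\phi+\varepsilon)W$ and no item of energy below $(\phi-\varepsilon)W$.*

*Proof.* Put $L=\lceil\log_rn\rceil$, $K=\lceil2/\phi\rceil$ and $\gamma=\varepsilon/4$. Pad $w$ with zeros to length $r^L$. For $\ell=0,\dots,L$, let level $\ell$ be the partition into consecutive intervals of length $r^{L-\ell}$. These intervals form an $r$-ary tree. For each level, maintain an independent synopsis from Theorem 2, with accuracy $\gamma$ and failure probability $\delta/(2rKL)$.

To answer a query, begin by keeping the root. At each level $\ell=1,\dots,L$, call ESTIMATE on the children of the nodes just kept. Keep the $K$ children with the largest estimates, or all of them if there are fewer. Let $S$ be the leaves kept at the end, without any padding indices. Finally, use the level-0 synopsis to obtain $\hat W=\mathrm{ESTIMATE}(\text{root})$ and $\hat w_i=\mathrm{VALUE}(i)$ for $i\in S$.

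There are at most $rKL+K+1\le2rKL$ calls, and selecting the best $K$ children takes linear time and $O(K)$ working space. This gives the stated costs. The arguments passed to each synopsis are determined by the *other* synopses, so Theorem 2 applies after conditioning on those. By a union bound, all answers are accurate with probability at least $1-\delta$. Assume that they are.

Let $w_i^2>\phi W$, and suppose that the node containing $i$ is a candidate at some level. Any candidate whose estimate is at least as large has energy greater than $(\phi-2\gamma)W\ge\phi W/2$. Since the candidates are disjoint, there are at most $K$ of these, counting the node itself. Hence the node is kept, and by induction $i\in S$.

For every $i\in S$ we have $|\hat w_i-w_i|\le\gamma\sqrt W$ and $|w_i|\le\sqrt W$. Therefore
$$|\hat w_i^2-w_i^2|\le(2\gamma+\gamma^2)W\le3\gamma W,$$
which proves (a).

For (b), report those $i\in S$ for which $\hat w_i^2-\phi\hat W>0$. This quantity differs from $w_i^2-\phi W$ by at most $3\gamma W+\phi\gamma W\le\varepsilon W$. ∎

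### 4.3 Sketching in the Wavelet Domain

The energy of an approximate representation $R$ on an index set $T$ can be read in three ways: its own energy $\|R\|_2^2$, the true energy $e(T)$ of the chosen coefficients, or the reduction in squared error $W-\|w-R\|_2^2$. The main theorem holds for all three.

**Theorem 4.** *Let $a$ be a streamed array over $[N]^d$, with standard or non-standard Haar coefficient vector $w$. Suppose that its best $B$-term representation has energy $\mathrm{OPT}\ge\eta\|a\|_2^2$. Put $\Lambda=\log\frac{Bd\log N}{\varepsilon\eta\delta}$, and let $U$ be as in Section 2.2. There is a synopsis with*
$$\text{space }O\Big(\frac{B^2d\log N}{\varepsilon^2\eta^2}\,\Lambda\Big),\qquad \text{update time }O(U d\log N\cdot\Lambda),\qquad \text{query time }O\Big(\frac{B^3d\log N}{\varepsilon^3\eta^3}\,\Lambda\Big)$$
*that returns a representation $R$ on a set $T$ of at most $B$ indices such that, with probability at least $1-\delta$,*
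$$\min\big\{\|R\|_2^2,\ e(T),\ W-\|w-R\|_2^2\big\}\ \ge\ (1-\varepsilon)\,\mathrm{OPT}\ \ge\ (1-\varepsilon)\,\eta\|a\|_2^2 .$$

*Proof.* Put $\phi=\varepsilon\eta/(3B)$. Apply Theorem 3 to $w$, with $n=N^d$, $r=2$, and with threshold and accuracy both equal to $\phi$. Each update to $a$ causes $U$ updates to $w$, so the costs follow.

Set $\hat w_i=0$ for $i\notin S$. Let $T$ consist of the $B$ indices of $S$ with the largest $|\hat w_i|$, or all of $S$ if $|S|<B$. Let $R$ equal $\hat w$ on $T$ and zero elsewhere.

Assume that Theorem 3(a) holds. Items outside $S$ have energy at most $\phi W$, so *every* index satisfies
$$|\hat w_i^2-w_i^2|\le\phi W\qquad\text{and}\qquad(\hat w_i-w_i)^2\le\phi W .$$
If $T^*$ attains OPT, then
$$\begin{aligned}
\|R\|_2^2&\ \ge\ \sum_{i\in T^*}\hat w_i^2\ \ge\ \mathrm{OPT}-B\phi W,\\
e(T)&\ \ge\ \|R\|_2^2-B\phi W\ \ge\ \mathrm{OPT}-2B\phi W,\\
W-\|w-R\|_2^2&\ =\ e(T)-\sum_{i\in T}(\hat w_i-w_i)^2\ \ge\ \mathrm{OPT}-3B\phi W .
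\end{aligned}$$
Finally, $W=\|a\|_2^2$, and so $3B\phi W=\varepsilon\eta W\le\varepsilon\,\mathrm{OPT}$. ∎

With $U$ abbreviated as in [3], the update time is $O(d\log^{d+1}N\cdot\Lambda)$ for the standard basis. The update and query times thus match Theorem 4 of [3], and the space is smaller by a factor of order $B/(\varepsilon\eta)$.

For the non-standard basis, our update time is $O(d\,2^d\log^2N\cdot\Lambda)$. A remark following Theorem 4 in [3] states this with one factor of $\log N$ fewer. We do not claim that bound: the method there, like ours, sends each of $\Theta(2^d\log N)$ coefficient updates to $\Theta(d\log N)$ levels.

## 5 Conclusions

The guarantees for wavelet tracking follow from the collision equation (1). Assigning cyclic shifts to groups makes all unwanted terms equally unlikely, so one second-moment bound controls the entire error. A tree search of fixed width and a comparison with the best $B$ coefficients then give the main theorem, with the original running times and less space.
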